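\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{result}[theorem]{Result}

\newcommand{\Or}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bt}{\mathbf{t}}

\title{Optimal exponents of the eigenvector condition number\\ in block-encoded eigenvalue transformation}
\author{Claude}
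\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms for a function $f(A)$ of a diagonalizable non-normal matrix usually pay for the eigenvector condition number $\kappa$ twice, once in the number of queries and once in the normalization. We determine which powers of $\kappa$ are really needed when $A$ is given by a block-encoding. Fix a compact convex set $W$ containing the numerical range, a finite union $K$ of nondegenerate continua in the interior of $W$ containing the spectrum, and a function $f$ holomorphic near $K$. The answer depends on one number $\omega\in[0,1]$, the level of the harmonic measure of $K$ in $W$ down to which $f$ continues analytically. For $q,\nu,\eta\ge0$, and up to arbitrarily small powers of $\kappa$, one can block-encode $f(A)$ for all large $\kappa$ with $\kappa^q$ queries, normalization $\kappa^\nu$ and error $\kappa^{-\eta}$ if and only if
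\[
\nu+kq\ \ge\ \omega\min\Big\{k+1,\ \frac{1+\eta}{1-\omega}\Big\}\qquad\text{for all }k=0,1,2,\dots.
\]
Estimating a matrix element of $f(A)$ to constant additive error has query exponent exactly $\min\{2\omega,\omega/(1-\omega)\}$. This is smaller than $2$ unless $f$ fails to continue across the holes of $K$. We also find the optimal exponents for Fr\'echet derivatives, and for strictly stable linear differential equations with bounded logarithmic norm, solution norm at least one and large input normalization.
\end{abstract}

\tableofcontents

\section{Introduction}

Many problems in scientific computing ask for a function of a large matrix. When the matrix is Hermitian, the quantum cost of this task is well understood. The quantum singular value transformation (QSVT) implements any bounded polynomial with a number of queries proportional to its degree~\cite{GSLW}, and polynomial approximation also governs the lower bounds~\cite{MS}. Differential equations, Markov chains and non-Hermitian Hamiltonians lead instead to non-normal matrices $A=S\Lambda S^{-1}$. Their cost involves a further parameter, the eigenvector condition number $\kappa=\|S\|\|S^{-1}\|$, which can be much larger than every other quantity in the problem.

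A general way to treat such matrices is to discretize Cauchy's integral formula~\cite{TOSU}. Jiang and An~\cite{JA} analyzed this algorithm in terms of a bound $\gamma$ on the resolvent along the contour. Both its query count and its normalization are proportional to $\gamma$. With the usual estimate $\gamma=\Or(\kappa)$, they obtain a total cost of order $\kappa^2$ for differential equations and $\kappa^4$ for Fr\'echet derivatives. A factor $\kappa^2$ also appears in quantum eigenvalue processing~\cite{LS,LS2}. On the other hand, Jiang and An observe that $\gamma=\Or(\log\kappa)$ on a circle of radius at least $\|A\|$ that stays away from the spectrum. The available bounds therefore range from polylogarithmic to quadratic, and they do not tell us what a given function actually costs.

In this work, we determine the optimal powers of $\kappa$ for every holomorphic function, when the regions that contain the spectrum and the numerical range are fixed. The two estimates above turn out to be the boundary values of a Dirichlet problem. The resolvent is of size at most $\kappa$ near the spectrum and of size one outside the numerical range. In between, its worst-case exponent is a harmonic measure, and the exponents for $f$ depend only on the level $\omega$ of this harmonic measure at which $f$ becomes singular.

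The dependence on $\omega$ is richer than the resolvent bound suggests. A contour integral near the critical level curve is optimal at high precision, but at moderate precision it can be beaten by a power of $\kappa$. The attainable pairs of query and normalization exponents form a polygon. We reach its whole boundary with a weighted linear system, and we prove that no quantum algorithm goes beyond it.

\subsection{Problem statement}

A unitary $U$ is a $(\beta,\epsilon)$-block-encoding of $X$ if $\|\beta(\bra0\otimes I)U(\ket0\otimes I)-X\|\le\epsilon$. We call $\beta$ the normalization. The input is an $(\alpha,0)$-block-encoding $U_A$ of $A$, and a query is one use of $U_A$ or $U_A^\dagger$, possibly controlled. The following data are fixed.
\begin{enumerate}[label=(A\arabic*)]
\item $W\subset\mathbb C$ is compact and convex with nonempty interior. We put $R=\max_{z\in W}|z|$ and allow any $\alpha\ge R$.
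\item $K$ is a nonempty compact subset of the interior of $W$. It has finitely many connected components, and none of them is a single point.
\item $\cF$ is a nonempty family of functions that are holomorphic and uniformly bounded on a common neighborhood of $K$.
\end{enumerate}
For instance, $K$ may consist of intervals, curves and closed regions. The family $\cF$ may be a single function, or a family such as $\{z^d\}_{d\ge0}$.

For $\kappa\ge2$, let $\cA(\kappa)$ be the set of matrices $A=S\Lambda S^{-1}$, of any dimension $N$, such that $\Lambda$ is diagonal with entries in $K$, $\|S\|\|S^{-1}\|\le\kappa$, $\|A\|\le\alpha$, and the numerical range $\{\bra vA\ket v:\|v\|=1\}$ lies in $W$. The last condition is automatic if $W$ is the disc of radius $\alpha$.

\begin{definition}[Block-encoding problem]\label{def:be}
Given $f\in\cF$, $\kappa$, $\alpha$, $N$ and $\epsilon$, construct a circuit with $Q$ queries that is a $(\beta,\epsilon)$-block-encoding of $f(A)$ for every $N\times N$ matrix $A\in\cA(\kappa)$ and every $U_A$.
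\end{definition}

\begin{definition}[Matrix element problem]\label{def:est}
Given in addition oracles $U_\phi,U_\psi$ that prepare two states, estimate $\bra\phi f(A)\ket\psi$ to additive error $\epsilon$ with probability at least $2/3$.
\end{definition}

Let $\widehat K$ be the union of $K$ and its holes, that is, the bounded components of $\mathbb C\setminus K$. The \emph{harmonic measure} of $K$ in $W$ is the continuous function $h$ on $W$ that equals $1$ on $\widehat K$, equals $0$ on $\partial W$, and is harmonic in between. As $s\uparrow1$, the open sets $\Omega_s=\{h>s\}$ shrink to $\widehat K$.

\begin{definition}[Critical level]\label{def:omega}
The family $\cF$ \emph{extends to level} $s\in(0,1)$ if every $f\in\cF$ agrees on $K$ with a holomorphic function on $\Omega_s$, and these functions are uniformly bounded. The \emph{critical level} $\omega$ is the infimum of such $s$. If there is no such $s$, we set $\omega=1$.
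\end{definition}

Thus $\omega<1$ exactly when $\cF$ continues boundedly to a neighborhood of $\widehat K$. This always holds if $K$ has no holes.

Implied constants may depend on $K$, $W$, $\cF$ and on fixed exponents. They never depend on $\kappa$, $\alpha$, $N$ or the choice of $f\in\cF$. The notation $\tO$ hides polylogarithmic factors in $\alpha\kappa/\epsilon$.

\subsection{Main results}

\subsubsection{The trade-off between queries and normalization}

For an error $\epsilon=\kappa^{-\eta}$ with $\eta\ge0$, put
\begin{equation}\label{eq:xstar}
x_*=\frac{1+\eta}{1-\omega},\qquad\text{with }x_*=\infty\text{ if }\omega=1 .
\end{equation}

\begin{result}[Informal version of Theorem~\ref{thm:main}]\label{res:main}
Assume (A1)--(A3) and let $q,\nu,\eta\ge0$. Up to arbitrarily small powers of $\kappa$ and logarithmic factors, the block-encoding problem can be solved for all large $\kappa$ with $Q=\alpha\kappa^q$, $\beta=\kappa^\nu$ and $\epsilon=\kappa^{-\eta}$ if and only if
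\begin{equation}\label{eq:polygon}
\nu+kq\ \ge\ \omega\min\{k+1,x_*\}\qquad\text{for all integers }k\ge0 .
\end{equation}
\end{result}

The $k$-th inequality comes from the $k$-th derivative of the map $A\mapsto f(A)$. Figure~\ref{fig:polygon} shows an example, and Table~\ref{tab:compare} compares special cases with the earlier bounds.

If $\omega=1$, then \eqref{eq:polygon} reduces to $q\ge1$ and $\nu\ge1$, so the bound of~\cite{JA} has optimal exponents. If $\omega<1$, both exponents can be lowered to $\omega$. In that case polylogarithmically many queries in $\kappa$ already suffice for a polynomial normalization.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=3.6cm,y=2.2cm]
\fill[blue!12] (0,1.75)--(0,1.5)--(0.3,0.9)--(0.6,0.6)--(1.4,0.6)--(1.4,1.75)--cycle;
\draw[->] (0,0)--(1.5,0) node[right]{$q$};
\draw[->] (0,0)--(0,1.85) node[above]{$\nu$};
\draw[blue,thick] (0,1.5)--(0.3,0.9)--(0.6,0.6)--(1.4,0.6);
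\fill (0,1.5) circle (1.5pt) node[left]{\small$(0,1.5)$};
\fill (0.3,0.9) circle (1.5pt) node[above right]{\small$(0.3,0.9)$};
\fill (0.6,0.6) circle (1.5pt) node[below]{\small$(0.6,0.6)$};
\fill[red] (1,1) circle (1.8pt) node[above]{\small$(1,1)$};
\end{tikzpicture}
\caption{The attainable exponents for $\omega=3/5$ at constant error. The point $(1,1)$ is the contour integral algorithm with $\gamma=\Or(\kappa)$.}
\label{fig:polygon}
\end{figure}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l|c|c}
\hline\hline
\textbf{Method} & \textbf{Regime} & $q$ & $\nu$\\ \hline
Contour integral~\cite{JA} & general contour & $1$ & $1$\\
Contour integral~\cite{JA} & circle of radius $\ge\|A\|$ & $0$ & $0$\\ \hline
This work & polylogarithmic in $1/\epsilon$ & $\omega$ & $\omega$\\
This work & smallest normalization & $\omega(\min\{2,x_*\}-1)$ & $\omega$\\
This work & fewest queries, $\omega<1$ & $0$ & $\omega x_*$\\
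\hline\hline
\end{tabular}
\caption{Exponents of $\kappa$ in the query count and in the normalization. The last three rows are optimal in their regimes, and are attained up to arbitrarily small powers of $\kappa$.}
\label{tab:compare}
\end{table}

\subsubsection{Matrix elements}

\begin{result}[Informal version of Theorem~\ref{thm:est}]\label{res:est}
Assume (A1)--(A3), $\omega>0$ and $\epsilon=\kappa^{-\eta}$. In the same sense of optimal exponents, the matrix element problem takes
\[
\frac{\alpha}{\epsilon}\min\Big\{\kappa^{2\omega},\ (\kappa/\epsilon)^{\omega/(1-\omega)}\Big\}
\]
queries to $U_A$ and $\kappa^\omega/\epsilon$ state preparations. One algorithm attains both bounds.
\end{result}

At constant error there is a transition at $\omega=1/2$. Above it, a well-placed contour integral is optimal. Below it, the optimal exponent is $\omega/(1-\omega)<2\omega$.

\subsubsection{Applications}

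\paragraph{Linear differential equations.} Fix $a,\mu>0$. Suppose that the eigenvalues of a diagonalizable $A$ have real parts at most $-a$, that $A+A^\dagger\preceq2\mu I$, and that $\|\ee^{TA}\ket\psi\|\ge1$. For every $T$, the normalized solution can be prepared with
\[
\tO\Big(\alpha\,\kappa^{\min\{2\mu/(\mu+a),\ \mu/a\}}\Big)
\]
queries. We prove a lower bound whose exponent tends to the same value as $\alpha$ grows. For fixed $a$, the bound in~\cite{JA}, which does not use $\mu$, is $\tO(\alpha^2\kappa^2)$.

\paragraph{Fr\'echet derivatives.} Result~\ref{res:main} holds for $L_f(A,E)$ with $\|E\|\le R$, with right-hand side $\omega\min\{k+2,(2+\eta)/(1-\omega)\}$. In particular $(q,\nu)=(\omega,2\omega)$ is attainable, compared with $(2,2)$ in~\cite{JA}.

\paragraph{Matrix polynomials.} For polynomials bounded by one on the unit disc, spectral radius at most $r<1$ and $\|A\|\le R$ with $R\ge1$, we have $\omega=\log R/\log(R/r)$. The logarithmic dependence found in~\cite{JA} is the case $R=1$. It becomes a power of $\kappa$ as soon as $R>1$.

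\subsection{Related works}

The closest work is~\cite{JA}, which builds on~\cite{TOSU} and proves upper bounds only. Several methods avoid $\kappa$ by working with polynomials or functions that are controlled on a disc or on the numerical range~\cite{LS,GLS,NY,WLCL}. For a fixed function holomorphic near all of $W$, we have $\omega=0$. Dalzell and Su~\cite{DS} block-encode an oblique eigenprojection with a normalization close to its norm under a spectral-set condition, and the spectral-set constant enters their bound linearly. For differential equations, Krovi~\cite{Krovi} replaces $\kappa$ by $\sup_t\|\ee^{tA}\|$, and An, Liu, Wang and Zhao~\cite{ALWZ} prove lower bounds in terms of a different measure of non-normality. None of these works determines the exponent of $\kappa$ for a general function.

Our tools have classical sources. The resolvent bound is a form of the two-constants theorem~\cite{Ransford}, since the logarithm of the resolvent norm is subharmonic~\cite{TE}. Expansions in powers of a polynomial, and rational interpolation at nodes with the equilibrium distribution, go back to Walsh~\cite{Walsh} and Bagby~\cite{Bagby}. Compressed shifts are known to be extremal for resolvent estimates~\cite{DaviesSimon,Nikolski}.

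On the quantum side, we generate matrix powers by a linear system as in~\cite{BCOW,LS}. Rescaling such a system is the idea behind block preconditioning~\cite{LS2,DS}. The lower bounds use the hybrid argument~\cite{BBBV} and an analytic form of the polynomial method~\cite{BBCMW}. The new ingredients are the staircase weights in Section~\ref{sec:stair} and the weakly linked chains in Section~\ref{sec:hard}, which match each other at every point of the trade-off.

\subsection{Discussions}

Our results concern exponents in the black-box model. The sets $K$ and $W$ are fixed, and we do not track how the constants depend on them. For a general $f$, the lower bounds hold along an unbounded sequence of values of $\kappa$, which is what is needed to exclude a smaller exponent.

Preparing the normalized state $f(A)\ket\psi/\|f(A)\ket\psi\|$ is a different problem. Amplitude amplification turns our block-encodings into upper bounds for it, and we prove matching lower bounds for differential equations and for bounded polynomials. They do not match for every $f$. For $f(z)=1/z$, an optimal linear system solver~\cite{Costa} pays for $\|A^{-1}\|$ only once. Finding the state preparation exponent of an arbitrary function remains open.

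\subsection{Organization}

Section~\ref{sec:prelim} collects the approximation theory and the quantum tools. Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:complexity} proves the upper and lower bounds. Section~\ref{sec:app} contains the applications. Appendix~\ref{app:nodes} constructs the interpolation nodes.

\section{Preliminaries}\label{sec:prelim}

We first construct interpolation nodes adapted to $h$. They are used both by the algorithms and by the hard instances. We then recall the quantum subroutines and bound the derivatives of a query circuit.

\subsection{Interpolation nodes}

Let $\Phi$ be a conformal map from the unit disc $\DD$ onto the interior of $W$. It extends to a homeomorphism $\overline\DD\to W$. Put $K_0=\Phi^{-1}(K)$ and $h_0=h\circ\Phi$. The Green function of $\DD$ is
\[
g(z,w)=\log\Big|\frac{1-\bar wz}{z-w}\Big|\ \ge0 .
\]

\begin{lemma}\label{lem:nodes}
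For every $\delta>0$ there are $V>0$ and distinct points $\lambda_1,\lambda_2,\ldots\in K_0$, infinitely many in each component of $K_0$, with the following properties. Write $\Theta_n(z)=\prod_{j\le n}(z-\lambda_j)/(1-\bar\lambda_jz)$.
\begin{enumerate}[label=(\alph*)]
\item $\frac1n\log|\Theta_n|\le-Vh_0+o(1)$, uniformly on $\overline\DD$.
\item $\frac1n\log|\Theta_n|\ge-V(h_0+\delta)-o(1)$, uniformly on compact subsets of $\DD\setminus K_0$.
\item For all large $n$, every interval $I\subset\{1,\dots,n\}$ and every $l\in I$,
\[
\sum_{j\in I\setminus\{l\}}g(\lambda_l,\lambda_j)\le V(|I|+2\delta n).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:nodes}.

\subsection{Expansion in powers of one polynomial}

By (A2) and the identity theorem, two holomorphic functions that agree on $K$ agree near $K$. We therefore write $f$ also for its continuation.

\begin{lemma}\label{lem:expansion}
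Let $\omega<s<1$. There are a polynomial $b$, a number $\rho\in(0,1)$ and a polygonal cycle $\Gamma\subset W\setminus K$ such that
\begin{equation}\label{eq:b}
|b|\le1\text{ on }W,\qquad|b|\le\rho\text{ on }K,\qquad|b|\ge\rho^s\text{ on }\Gamma .
\end{equation}
The functions $f\in\cF$ are uniformly bounded on $\Gamma$, and Cauchy's formula over $\Gamma$ represents them near $K$. Moreover
\begin{equation}\label{eq:series}
f=\sum_{j\ge0}F_j\,b^j
\end{equation}
uniformly near $K$, where $F_j$ is a polynomial of degree less than $\deg b$ with coefficients $\Or(\rho^{-sj})$.
\end{lemma}

\begin{proof}
Choose $\omega<s_1<s_2<s$, so that $\cF$ extends to level $s_1$. The set $\{h\ge s_2\}$ is a compact neighborhood of $K$ inside $\Omega_{s_1}$. Hence there is a polygonal cycle $\Gamma$ in $\{s_1<h<s_2\}$ for which Cauchy's formula holds on $\{h\ge s_2\}$.

Take $\delta>0$ with $s_2+2\delta\le s(1-\delta)$ and apply Lemma~\ref{lem:nodes}. Fix a large $n$ and put $\rho=\ee^{-nV(1-\delta)}$. The function $\Theta_n\circ\Phi^{-1}$ has modulus at most $1$ on $W$, less than $\rho$ on $K$, and greater than $\ee^{-nV(s_2+2\delta)}\ge\rho^s$ on $\Gamma$. It is continuous on $W$ and holomorphic inside, so it is a uniform limit of polynomials by Mergelyan's theorem. A close approximation, multiplied by a constant slightly below one, satisfies \eqref{eq:b}.

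For $\zeta\in\Gamma$ and $z$ near $K$, summing a geometric series gives
\begin{equation}\label{eq:kernel}
\frac1{\zeta-z}=\frac{b(\zeta)-b(z)}{\zeta-z}\sum_{j\ge0}\frac{b(z)^j}{b(\zeta)^{j+1}} .
\end{equation}
The quotient in front of the sum is a polynomial in $\zeta$ and $z$. Inserting \eqref{eq:kernel} in Cauchy's formula yields \eqref{eq:series} with
\[
F_j(z)=\frac1{2\pi\ii}\oint_\Gamma f(\zeta)\,\frac{b(\zeta)-b(z)}{\zeta-z}\,\frac{\mathrm d\zeta}{b(\zeta)^{j+1}} .\qedhere
\]
\end{proof}

Every $A\in\cA(\kappa)$ has $\|A\|\le2R$, because its numerical radius is at most $R$. The Crouzeix--Palencia theorem~\cite{CP} states that $\|P(A)\|\le(1+\sqrt2)\max_W|P|$ for every polynomial $P$. Diagonalizing $A$ gives $\|P(A)\|\le\kappa\max_K|P|$. Therefore
\begin{equation}\label{eq:powers}
\|b(A)^j\|\le\min\{1+\sqrt2,\ \kappa\rho^j\}\qquad(j\ge0).
\end{equation}

\subsection{Quantum subroutines}\label{sec:tools}

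We use the following facts from~\cite{GSLW}.
\begin{itemize}
\item Block-encodings can be multiplied and added. Normalizations multiply or add accordingly, and query counts add.
\item If $\cL$ is block-encoded with normalization $\Or(1)$ and $\|\cL^{-1}\|\le\gamma$, then QSVT gives an $(\Or(\gamma),\epsilon)$-block-encoding of $\cL^{-1}$ with $\Or(\gamma\log(\gamma/\epsilon))$ calls.
\item If $\|A\|\le2R$, then uniform singular value amplification gives an $(\Or(1),\epsilon)$-block-encoding of $A$ with $\tO(\alpha)$ queries. Hence a polynomial in $A$ of bounded degree costs $\tO(\alpha)$ queries, with normalization proportional to its largest coefficient.
\end{itemize}

We also use the contour integral algorithm (\cite{TOSU} and \cite[Section~4.1]{JA}). Suppose that Cauchy's formula over a fixed cycle represents $f(A)$, that $f$ is bounded on the cycle, and that $\|(\zeta I-A)^{-1}\|\le\gamma$ there. A linear combination of inverses at the nodes of a fine Riemann sum is then an $(\Or(\gamma),\epsilon)$-block-encoding of $f(A)$. It makes $\Or(\alpha\gamma\log(\gamma/\epsilon))$ queries, whatever the number of nodes.

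\subsection{Derivatives of a query circuit}

By the hybrid argument~\cite{BBBV}, distinguishing two oracles at distance $d$ with constant bias takes $\Omega(1/d)$ queries. The next lemma supplies nearby oracles, together with a version of this bound for higher derivatives.

\begin{lemma}\label{lem:derivative}
Let $A(t)$ be a matrix polynomial with $\|A(t)\|\le R_0\le\alpha$ for all complex $|t|\le1$. There are $(\alpha,0)$-block-encodings $U(t)$ of $A(t)$, for $t\in[-\frac12,\frac12]$, with $\|U(t)-U(t')\|\le8R_0|t-t'|/\alpha$. Every matrix entry $y(t)$ of a circuit with $Q$ queries to $U(t)$ satisfies
\begin{equation}\label{eq:bernstein}
|y^{(k)}(t)|\le\ee^2\,4^k\,k!\,(1+QR_0/\alpha)^k .
\end{equation}
The same holds if the $Q$ queries are shared between several such families.
\end{lemma}

\begin{proof}
Put $X=A(t)/\alpha$ and $X^\sharp=A(\bar t)^\dagger/\alpha$, and define
\[
U(t)=\begin{pmatrix}X&(I-XX^\sharp)^{1/2}\\(I-X^\sharp X)^{1/2}&-X^\sharp\end{pmatrix}
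\]
by the binomial series, which converges absolutely on contractions. This matrix is unitary for real $t$ and holomorphic for $|t|<1$. It is within $2R_0/\alpha$ of $\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$. Cauchy's estimate gives $\|U'(t)\|\le8R_0/\alpha$ for $|t|\le3/4$, which proves the first claim.

It also gives $\|U(t)\|\le1+8R_0|\operatorname{Im}t|/\alpha$ on that disc. The same is true of $U(\bar t)^\dagger$, the holomorphic continuation of the inverse oracle. So $y$ is holomorphic there, and $|y(t)|\le\exp(8QR_0|\operatorname{Im}t|/\alpha)$. Cauchy's estimate on a disc of radius $\frac14(1+QR_0/\alpha)^{-1}$ proves \eqref{eq:bernstein}.
\end{proof}

\section{Quantum algorithms}\label{sec:alg}

We give two algorithms. The first only moves the contour, and reaches the corner $(\omega,\omega)$ at any precision. The second reaches the rest of the trade-off.

\subsection{Contour integral near the critical level}\label{sec:level}

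Suppose $\omega<s<1$, and take $b$, $\rho$ and $\Gamma$ from Lemma~\ref{lem:expansion}. Substituting $A$ for $z$ in \eqref{eq:kernel} and using \eqref{eq:powers}, we find for $\zeta\in\Gamma$ that
\[
\|(\zeta I-A)^{-1}\|=\Or\Big(\sum_{j\ge0}\rho^{-sj}\min\{1,\kappa\rho^j\}\Big)=\Or(\kappa^s).
\]
The last step splits the sum into two geometric series at $\rho^j=1/\kappa$. The contour integral algorithm on $\Gamma$ therefore has
\begin{equation}\label{eq:level}
Q=\tO(\alpha\kappa^s),\qquad\beta=\Or(\kappa^s)
\end{equation}
for every $\epsilon$. The sampling algorithm of~\cite{JA} can use the same cycle and the same value $\gamma=\Or(\kappa^s)$.

If $\omega=1$, take any fixed cycle around $K$ within the neighborhood in (A3). The resolvent is $\Or(\kappa)$ on it, so \eqref{eq:level} holds with $s=1$.

\subsection{Staircase algorithm}\label{sec:stair}

The second algorithm truncates \eqref{eq:series} and implements each power of $B=b(A)$ separately. High powers of $B$ are small, so they can be given a small normalization. The question is how much of this gain is available with only $\kappa^q$ queries. The answer is described by
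\begin{equation}\label{eq:chi}
\chi_q(x)=\min_{k\in\mathbb Z_{\ge0}}\big[kq+(x-k-1)_+\big],\qquad(u)_+=\max\{u,0\}.
\end{equation}

\begin{lemma}\label{lem:stair}
Fix $\rho\in(0,1)$ and suppose $\|B^i\|\le3\min\{1,\kappa\rho^i\}$ for all $i\ge0$. Let $q\in[0,1]$ and $j\ge1$, and define $x$ by $\rho^j=\kappa^{-x}$. Then $B^j$ has an $(\Or(j\kappa^{-\chi_q(x)}),\epsilon)$-block-encoding. It makes $\Or(j\kappa^q\log(j\kappa/\epsilon))$ calls to an $(\Or(1),\epsilon')$-block-encoding of $B$, where $\epsilon'=\Theta(\epsilon/(j\kappa)^2)$. The constants do not depend on $q$.
\end{lemma}

\begin{proof}
For $u\ge0$ define the staircase
\[
w(u)=q\lfloor u\rfloor+\min\{u-\lfloor u\rfloor,\ q\}.
\]
It is nondecreasing and $1$-Lipschitz, and $w(u+1)=w(u)+q$. Hence
\begin{equation}\label{eq:w}
w(u)-w(u')\le q+(u-u'-1)_+\qquad(u\ge u').
\end{equation}
Put $u_i=ix/j$ and $d_i=\kappa^{w(u_i)}$ for $0\le i\le j$, and let
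\[
\cL=I-\sum_{i=0}^{j-1}\frac{d_{i+1}}{d_i}\ket{i+1}\!\bra i\otimes B .
\]
Since $d_{i+1}/d_i\le1/\rho$, one call to $B$ block-encodes $\cL$ with normalization $\Or(1)$.

For $i\ge i'$, block $(i,i')$ of $\cL^{-1}$ is $(d_i/d_{i'})B^{i-i'}$, and the other blocks vanish. The hypothesis reads $\|B^{i-i'}\|\le3\kappa^{-(u_i-u_{i'}-1)_+}$. By \eqref{eq:w}, every block has norm at most $3\kappa^q$. Thus $\|\cL^{-1}\|\le3(j+1)\kappa^q$.

Invert $\cL$ by QSVT and select block $(j,0)$, which equals $d_jB^j$. This block-encodes $B^j$ with normalization $\Or(j\kappa^{q-w(x)})$. An error $\epsilon'$ in $B$ changes $\cL^{-1}$ by $\Or(\epsilon'j^2\kappa^2)$, and $d_j\ge1$, so the stated accuracy suffices.

If $x\ge1$, the choices $k=\lfloor x\rfloor-1$ and $k=\lfloor x\rfloor$ in \eqref{eq:chi} show that $\chi_q(x)\le w(x)-q$, as required. If $x<1$, then $\chi_q(x)=0$, and we run the construction with $q=0$.
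\end{proof}

We will apply the lemma through the inequality
\begin{equation}\label{eq:exponent}
sx-\chi_q(x)\le\max_{k\ge0}\big[s\min\{k+1,x\}-kq\big]\qquad(0\le s\le1).
\end{equation}
It follows from \eqref{eq:chi} and $sx-(x-k-1)_+\le s\min\{k+1,x\}$.

\section{Complexity analysis}\label{sec:complexity}

Throughout this section $q,\eta\ge0$ and $c_0>0$ are fixed, $\epsilon=c_0\kappa^{-\eta}$, and
\begin{equation}\label{eq:nustar}
\nu_*=\sup_{k\in\mathbb Z_{\ge0}}\big[\omega\min\{k+1,x_*\}-kq\big]\in[\omega,\infty].
\end{equation}
We show that $\nu_*$ is the optimal exponent of the normalization.

\subsection{Upper bound}\label{sec:upper}

If $\omega=1$, then $\nu_*$ is finite only for $q\ge1$. In that case $\nu_*=1$, and \eqref{eq:level} attains it.

Now let $\omega<1$. We may assume $q\le1$, since $\nu_*=\omega$ for all $q\ge\omega$. Fix $s\in(\omega,1)$, apply Lemma~\ref{lem:expansion}, and put $B=b(A)$. By \eqref{eq:powers},
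\[
\Big\|f(A)-\sum_{j\le J}F_j(A)B^j\Big\|=\Or\big(\kappa\rho^{(1-s)J}\big).
\]
This is at most $\epsilon/2$ for some $J=\Or(\log\kappa)$ with $\rho^{-J}=\Or(\kappa^{x_s})$, where $x_s=(1+\eta)/(1-s)$.

Consider the term with $\rho^j=\kappa^{-x}$. The factor $F_j(A)$ has normalization $\Or(\rho^{-sj})=\Or(\kappa^{sx})$ and costs $\tO(\alpha)$ queries. Lemma~\ref{lem:stair} supplies $B^j$ with $\tO(\alpha\kappa^q)$ queries. All accuracies can be taken to be fixed negative powers of $\kappa$. The product has normalization $\Or(\kappa^{sx-\chi_q(x)}\log\kappa)$. Adding the $J+1$ terms and using \eqref{eq:exponent}, we obtain
\[
Q=\tO(\alpha\kappa^q),\qquad\beta=\Or(\kappa^{\nu_s}\log^2\kappa),\qquad\nu_s=\max_{k\ge0}\big[s\min\{k+1,x_s\}-kq\big].
\]
Only the values $k\le x_s$ matter in this maximum, so $\nu_s\to\nu_*$ as $s\downarrow\omega$. Every exponent $\nu>\nu_*$ is therefore attained.

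\subsection{Hard instances}\label{sec:hard}

A hard instance is a chain of triangular blocks joined by weak links. Each block amplifies a signal as much as its eigenvector condition number allows. The weak links keep the condition number of the whole chain small.

\begin{proposition}\label{prop:hard}
Suppose $\omega>0$. Let $p\ge0$, $x_0,\dots,x_p>0$, $x=x_0+\dots+x_p$ and $\delta>0$. There are arbitrarily large $\kappa$ for which one can find $f\in\cF$, $n=\Or(\log\kappa)$ and an $n\times n$ matrix $A(\bt)$, affine in each of the variables $\bt=(t_1,\dots,t_p)$, such that the following hold whenever all $|t_i|\le1$.
\begin{enumerate}[label=(\alph*)]
\item $A(\bt)$ has spectrum in $K$, numerical range in $W$, and norm at most $R$.
\item $A(\bt)$ is diagonalizable with condition number at most
\[
\kappa^\delta\max_{0\le i\le j\le p}\kappa^{x_i+\dots+x_j}\,|t_{i+1}\cdots t_j| .
\]
\item $\bra nf(A(\bt))\ket1=c\,t_1\cdots t_p$, where $c$ does not depend on $\bt$ and $|c|\ge\kappa^{\omega x-\delta}$.
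\end{enumerate}
Empty products equal one.
\end{proposition}

\begin{proof}
Choose $\delta'>0$ with $3\delta'<\omega$ and $3\delta'x<\delta$. Take $V$ and the nodes from Lemma~\ref{lem:nodes} with parameter $\delta'$.

\emph{Step 1: a compressed shift.} Put $r_j=(1-|\lambda_j|^2)^{1/2}$ and $e_j(z)=r_j\Theta_{j-1}(z)/(1-\bar\lambda_jz)$. The functions $e_1,\dots,e_n$ form the Takenaka--Malmquist orthonormal basis of $H^2\ominus\Theta_nH^2$, where $H^2$ is the Hardy space of $\DD$. Let $Y_n$ be the matrix, in this basis, of multiplication by $z$ compressed to this subspace. It is a contraction.

Since $\Theta_nH^2$ is invariant under multiplication by $z$, we have $P(Y_n)_{ij}=\frac1{2\pi}\int_{|z|=1}Pe_j\bar e_i\,|\mathrm dz|$ for every polynomial $P$. On the unit circle, $\overline{e_i(z)}/z=r_i/((z-\lambda_i)\Theta_{i-1}(z))$. So the entry vanishes for $i<j$, and for $i\ge j$ it is
\begin{equation}\label{eq:entries}
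P(Y_n)_{ij}=\frac1{2\pi\ii}\oint_{|z|=1}\frac{r_ir_jP(z)}{(1-\bar\lambda_iz)(1-\bar\lambda_jz)}\prod_{l=j}^{i}\frac{1-\bar\lambda_lz}{z-\lambda_l}\dd z .
\end{equation}
Thus $Y_n$ is lower triangular with the distinct eigenvalues $\lambda_1,\dots,\lambda_n$. The entries of its spectral projector $\Pi_l$ are the coefficients of $P(\lambda_l)$ when \eqref{eq:entries} is evaluated by residues. They vanish unless $j\le l\le i$. Since $K_0$ is compact in $\DD$, Lemma~\ref{lem:nodes}(c) gives, for large $n$,
\begin{equation}\label{eq:projector}
|(\Pi_l)_{ij}|\le C\exp\big(V(i-j+1+2\delta'n)\big).
\end{equation}

\emph{Step 2: the corner entry is often large.} For $f\in\cF$ write $f_0=f\circ\Phi$ and $c_n(f)=f_0(Y_n)_{n1}$. We claim that for infinitely many $n$ there is an $f\in\cF$ with
\begin{equation}\label{eq:corner}
|c_n(f)|\ge\ee^{nV(\omega-3\delta')} .
\end{equation}
Suppose not. For each single $n$, the numbers $c_n(f)$ are bounded over $\cF$ by (A3). Hence $|c_n(f)|\le C\ee^{nV(\omega-3\delta')}$ for all $n$ and $f$. By Lemma~\ref{lem:nodes}(a), the series
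\[
G_f=\frac1{e_1}\sum_{j\ge1}c_j(f)\,e_j
\]
converges uniformly on $\{h_0>\omega-\delta'\}$, with a bound that does not depend on $f$.

Because $Y_j$ is a leading block of the triangular matrix $Y_n$, the first column of $f_0(Y_n)$ is $(c_1(f),\dots,c_n(f))$. Let $P$ be a polynomial that interpolates $f_0$ at $\lambda_1,\dots,\lambda_n$. Then $\sum_{j\le n}c_j(f)e_j$ is the projection of $Pe_1$ onto $H^2\ominus\Theta_nH^2$. It differs from $Pe_1$ by a multiple of $\Theta_n$, so it equals $f_0e_1$ at these nodes. The terms with $j>n$ vanish there. Hence $G_f=f_0$ at every node.

Each component of $K_0$ is connected and contains an accumulation point of the nodes. The identity theorem gives $G_f=f_0$ on $K_0$. So $\cF$ extends to level $\omega-\delta'$, which contradicts Definition~\ref{def:omega}. This proves the claim.

\emph{Step 3: weak links.} Take a large $n$ and an $f$ satisfying \eqref{eq:corner}, and define $\kappa=\ee^{nV/x}$. Divide $\{1,\dots,n\}$ into consecutive blocks numbered $0,\dots,p$, where block $i$ has length within one of $nx_i/x$. For a lower triangular matrix $Z$, let $Z(\bt)$ be obtained by multiplying the part in block row $j$ and block column $i$ by $t_{i+1}\cdots t_j$.

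If no $t_i$ vanishes, this operation is conjugation by a diagonal matrix, and that matrix is unitary when all $|t_i|=1$. By continuity, $Z\mapsto Z(\bt)$ is an algebra homomorphism for every $\bt$. By the maximum principle, it does not increase norms when all $|t_i|\le1$. Hence $Y_n(\bt)$ is a contraction with eigenvalues $\lambda_l$ and spectral projectors $\Pi_l(\bt)$. Define
\[
A(\bt)=\Phi(Y_n(\bt))=\sum_l\Phi(\lambda_l)\Pi_l(\bt).
\]

By the Sz.-Nagy dilation theorem~\cite{NF}, $A(\bt)$ is a compression of $\Phi(U)$ for a unitary operator $U$. The operator $\Phi(U)$ is normal with spectrum in the convex set $W$. This proves (a).

An eigenvector matrix with unit columns has norm at most $\sqrt n$, and the rows of its inverse have norms $\|\Pi_l(\bt)\|$. Its condition number is therefore at most $n^2$ times the largest modulus of an entry of any $\Pi_l(\bt)$. By \eqref{eq:projector}, an entry in block row $j$ and block column $i$ is
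\[
\Or\big(\kappa^{x_i+\dots+x_j+2\delta'x}\,|t_{i+1}\cdots t_j|\big).
\]
This proves (b) for large $n$.

Finally, $f(A(\bt))=f_0(Y_n)(\bt)$. So (c) holds with $c=c_n(f)$, by \eqref{eq:corner}.
\end{proof}

The instances can be padded to any larger dimension by a scalar block with eigenvalue in $K$.

\subsection{Lower bound}\label{sec:lower}

Let $0\le\nu<\nu_*$, so that $\omega>0$ and $x_*>1$. There are an integer $k\ge0$ and a number $x$ such that
\[
0<x<\min\{k+1,x_*\},\qquad\nu+kq<\omega x .
\]
If $k\ge1$, we may take $x>1$. Choose $\delta>0$ so small that
\begin{equation}\label{eq:delta}
\frac x{k+1}+\delta\le1,\qquad(1-\omega)x+2\delta<1+\eta,\qquad\nu+kq+(k+2)\delta<\omega x .
\end{equation}
Apply Proposition~\ref{prop:hard} with $p=k$ and all $x_i=x/(k+1)$. Suppose that a circuit solves the block-encoding problem for the resulting $\kappa$ and $f$, with $Q\le\alpha\kappa^{q+\delta}$ and $\beta\le\kappa^{\nu+\delta}$.

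If $k=0$, the matrix belongs to $\cA(\kappa)$ by the first inequality in \eqref{eq:delta}. Then $\kappa^{\omega x-\delta}\le|c|\le\beta+\epsilon$, which contradicts the third inequality for large $\kappa$.

If $k\ge1$, put $A(t)=A(t,\dots,t)$ and $\tau=(x-1+\delta)/k>0$. For $0\le t\le\kappa^{-\tau}$, a part of the chain with $l$ links contributes at most the exponent
\[
\delta+(l+1)\frac x{k+1}-l\tau
\]
to Proposition~\ref{prop:hard}(b). This expression is affine in $l$. It is at most $1$ for $l=0$ and equals $1$ for $l=k$. Hence
\begin{equation}\label{eq:inclass}
A(t)\in\cA(\kappa)\qquad\text{for }0\le t\le\kappa^{-\tau}.
\end{equation}
By the second inequality in \eqref{eq:delta}, the signal at the end of this interval dominates the error:
\begin{equation}\label{eq:signal}
\frac{|c|\kappa^{-k\tau}}{\epsilon}\ge\frac1{c_0}\kappa^{1+\eta-(1-\omega)x-2\delta}\longrightarrow\infty .
\end{equation}

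Run the circuit on the oracles of Lemma~\ref{lem:derivative}. Let $y(t)$ be entry $(n,1)$ of the block that it encodes. By \eqref{eq:inclass}, $|\beta y(t)-ct^k|\le\epsilon$ on $[0,\kappa^{-\tau}]$. Take the $k$-th finite difference at $0$ with step $\Delta=\kappa^{-\tau}/k$. For $ct^k$ it equals $k!\,c\Delta^k$, and for $y$ its modulus is at most $\Delta^k\max|y^{(k)}|$. Therefore
\[
k!\,|c|\le\beta\max|y^{(k)}|+2^k\epsilon\Delta^{-k}.
\]
The last term is $o(|c|)$ by \eqref{eq:signal}. With \eqref{eq:bernstein} we get
\[
\kappa^{\omega x-\delta}\le|c|=\Or\big(\beta(1+QR/\alpha)^k\big)=\Or\big(\kappa^{\nu+kq+(k+1)\delta}\big).
\]
For large $\kappa$ this contradicts the third inequality in \eqref{eq:delta}. Together with Section~\ref{sec:upper}, we have proved the main theorem.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3). Fix $q,\eta\ge0$ and $c_0>0$, let $\epsilon=c_0\kappa^{-\eta}$, and define $\nu_*$ by \eqref{eq:xstar} and \eqref{eq:nustar}.
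\begin{enumerate}[label=(\roman*)]
\item If $\nu>\nu_*$, then the problem in Definition~\ref{def:be} can be solved for all $\kappa\ge2$, $\alpha\ge R$ and $f\in\cF$ with $Q=\tO(\alpha\kappa^q)$ and $\beta=\Or(\kappa^\nu)$.
\item If $0\le\nu<\nu_*$, then there are $\delta>0$ and arbitrarily large $\kappa$ with the following property. For some $f\in\cF$, some dimension $N=\Or(\log\kappa)$ and every $\alpha\ge R$, the problem has no solution with $Q\le\alpha\kappa^{q+\delta}$ and $\beta\le\kappa^{\nu+\delta}$.
\end{enumerate}
\end{theorem}

\begin{corollary}[High precision]\label{cor:high}
Let $q,\nu\ge0$. Suppose that for some fixed $\alpha\ge R$ the block-encoding problem can be solved for all $\kappa$, $\epsilon$ and $f\in\cF$ with $Q=\tO(\kappa^q)$ and $\beta=\tO(\kappa^\nu)$. Then $q\ge\omega$ and $\nu\ge\omega$. The contour integral of Section~\ref{sec:level} comes arbitrarily close to both exponents.
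\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(ii) applies for every $\eta$. Letting $\eta\to\infty$ gives $\nu+kq\ge(k+1)\omega$ for all $k$. Now take $k=0$, and then let $k\to\infty$.
\end{proof}

\subsection{Matrix elements}\label{sec:est}

Put
\begin{equation}\label{eq:theta}
\theta=\omega\min\{2,x_*\},\qquad q=\theta-\omega .
\end{equation}
For this $q$ we have $\nu_*=\omega$. Indeed, $1+k(\min\{2,x_*\}-1)\ge\min\{k+1,x_*\}$ for all integers $k\ge0$, with equality at $k=0$. So the smallest normalization and the smallest product $Q\beta$ can be reached together.

\begin{theorem}\label{thm:est}
Assume (A1)--(A3) and $\omega>0$. Let $\epsilon=c_0\kappa^{-\eta}$ and $\delta>0$. The problem in Definition~\ref{def:est} can be solved with $\tO(\alpha\kappa^{\theta+\delta}/\epsilon)$ queries to $U_A$ and $\Or(\kappa^{\omega+\delta}/\epsilon)$ queries to $U_\phi$ and $U_\psi$.

Conversely, there are arbitrarily large $\kappa$ for which some $f\in\cF$ requires $\Omega(\alpha\kappa^{\theta-\delta}/\epsilon)$ queries to $U_A$. There are also arbitrarily large $\kappa$ for which some $f\in\cF$ requires $\Omega(\kappa^{\omega-\delta}/\epsilon)$ queries to $U_\psi$.
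\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:main}(i) with \eqref{eq:theta} and error $\epsilon/2$. A Hadamard test with amplitude estimation~\cite{BHMT} uses the resulting block-encoding and the state preparations $\Or(\beta/\epsilon)$ times. This gives the upper bounds.

For the first lower bound, use the matrices $A(t)$ of Section~\ref{sec:lower} with $k=1$ and $x$ close to $\min\{2,x_*\}$. Taking the parameter $\delta$ of that section small enough, we get $|c|\ge\kappa^{\theta-\delta}$ for the present $\delta$. By \eqref{eq:inclass} and \eqref{eq:signal}, both $A(0)$ and $A(3\epsilon/|c|)$ lie in $\cA(\kappa)$. Their matrix elements $\bra nf(A)\ket1$ differ by $3\epsilon$. Their oracles are at distance $\Or(\epsilon/(\alpha|c|))$ by Lemma~\ref{lem:derivative}. The hybrid argument gives the bound.

For the second, apply Proposition~\ref{prop:hard} with $p=0$ and $x_0$ slightly below $1$. We get $A\in\cA(\kappa)$ with $|c|\ge\kappa^{\omega-\delta}$, where we may assume $\delta<\omega$. Take $\ket\phi=\ket n$ and $\ket{\psi_\pm}=\cos\vartheta\ket n\pm\sin\vartheta\ket1$, with $\sin\vartheta=2\epsilon/|c|$. The two matrix elements differ by $4\epsilon$, and the two states have preparation oracles at distance $\Or(\epsilon/|c|)$.
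\end{proof}

\section{Applications}\label{sec:app}

We now turn to problems studied in~\cite{JA}. In this section, preparing a vector means producing its normalization to error $\epsilon\le1/4$ with probability at least $2/3$.

\subsection{Linear differential equations}\label{sec:ode}

Consider $x'(t)=Ax(t)$ with $x(0)=\ket\psi$. Here the spectrum and the numerical range are only confined to half-planes, so we give a direct argument.

\begin{theorem}\label{thm:ode}
Fix $a,\mu>0$ and let $\alpha\ge\mu+a$. Suppose that $A$ is diagonalizable with condition number at most $\kappa$, that its eigenvalues have real parts at most $-a$, and that $A+A^\dagger\preceq2\mu I$. Suppose also that $\|x(T)\|\ge\sigma$ for a known $\sigma\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item For every $T$, the vector $x(T)$ can be prepared with
\[
\tO\Big(\frac\alpha\sigma\min\big\{\kappa^{2\mu/(\mu+a)},\ (\kappa/\sigma)^{\mu/a}\big\}\Big)
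\]
queries to $U_A$ and $\tO(\kappa^{\mu/(\mu+a)}/\sigma)$ queries to $U_\psi$. Here $\tO$ also hides powers of $\log(1/\sigma)$.
\item Let $\sigma=1$ and $\delta>0$. There is an $\alpha_0$ such that, for all $\alpha\ge\alpha_0$ and all large $\kappa$, some $T=\Or(\log\kappa)$ requires $\Omega(\alpha\kappa^{\min\{2\mu/(\mu+a),\,\mu/a\}-\delta})$ queries to $U_A$.
\end{enumerate}
\end{theorem}

Each term in (i) has a simple origin. The first is the square of the bound $\sup_t\|\ee^{tA}\|\le\kappa^{\mu/(\mu+a)}$ on the quantity used in~\cite{Krovi}. The second is the factor $\ee^{\mu T}$ paid for shifting $A$ to a dissipative matrix. Part (ii) shows that no algorithm has a smaller exponent than the better of the two. Letting $\mu/a\to\infty$, it also shows that the exponent $2$ in~\cite{JA} cannot be lowered uniformly over all stable matrices.

\begin{proof}
Rescale time so that $\mu+a=1$.

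(i) Let $B=\ee^{A-\mu I}$. Then $\|B^i\|\le\min\{1,\kappa\ee^{-i}\}$. Since $A-\mu I$ is dissipative, $\ee^{u(A-\mu I)}$ has an $(\Or(1),\epsilon')$-block-encoding with $\Or(\alpha\log(1/\epsilon'))$ queries for each $u\in[0,1]$, by~\cite{LowSomma}. With $j=\lfloor T\rfloor$, write
\[
\ee^{TA}=\ee^{\mu T}\,\ee^{(T-j)(A-\mu I)}B^j .
\]
Put $\omega=\mu$ and define $\eta$ by $\sigma=\kappa^{-\eta}$. The promise forces $\kappa\ee^{-aT}\ge\sigma$, so $j/\log\kappa\le x_*$. Apply Lemma~\ref{lem:stair} with $\rho=1/\ee$ and with $q$ from \eqref{eq:theta}. By \eqref{eq:exponent} with $s=\omega$, we obtain a block-encoding of $\ee^{TA}$ with normalization $\tO(\kappa^\omega)$ and $\tO(\alpha\kappa^q)$ queries. Amplitude amplification~\cite{BHMT} uses it $\tO(\kappa^\omega/\sigma)$ times. Finally, $\kappa^{\omega+q}$ is the minimum in the statement.

(ii) We first build two matrices that are hard to distinguish. Fix $\rho,y\in(0,1)$ and put
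\[
m_2=\Big\lfloor\frac{\log\kappa}{\log(1/\rho)}\Big\rfloor,\qquad m_1=\lfloor ym_2\rfloor,\qquad m=m_1+m_2+1 .
\]
For $M>m$, consider basis vectors $\ket{j,l}$ with a position $j\in\{0,\dots,M-1\}$ and a lane $l\in\{0,1,2\}$. For $i=1,2$, let $Z_i$ be the unitary that increases $j$ by one modulo $M$. In the step from $m_1$ to $m_1+1$ only, it also rotates lane $0$ towards lane $i$ by an angle $\vartheta\in(0,\pi/2)$.

Let $D$ be diagonal, with entry $\rho^{-j}$ on all lanes for $j\le m_1$. For $j>m_1$, its entry is $1$ on lane $0$ and $\rho^{-\min\{j-m_1-1,\,m_2\}}$ on lanes $1$ and $2$. All entries lie in $[1,\kappa]$. So
\[
X_i=\rho DZ_iD^{-1}
\]
has eigenvalues of modulus $\rho$ and eigenvector condition number at most $\kappa$. It is a block weighted shift with blocks of norm at most one, and hence a contraction.

The two matrices differ in a single block, which is $\rho^{m_1+1}$ times a rotation. Thus $d=\|X_1-X_2\|=\Or(\kappa^{-y}\vartheta)$. For large $\kappa$, the matrix $X_1+t(X_2-X_1)/(2d)$ is a contraction for all $|t|\le1$. Lemma~\ref{lem:derivative} and the hybrid argument now show that, for fixed scalars $u,v$ and $\alpha\ge|u|+|v|$,
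\begin{equation}\label{eq:lanes}
\text{distinguishing }uI+vX_1\text{ from }uI+vX_2\text{ takes }\Omega(\alpha\kappa^y/\vartheta)\text{ queries.}
\end{equation}

Now take $y<\min\{1,\mu/a\}$, a large constant $v\ge5$, $\rho=1-1/v$ and $\alpha_0=2v$. Define
\[
A_i=(\mu-v)I+vX_i=-aI+v\rho\,D(Z_i-I)D^{-1}.
\]
The first form shows $A_i+A_i^\dagger\preceq2\mu I$, and the second shows that the eigenvalues have real parts at most $-a$. With $\ket\psi=\ket{0,0}$ and $T=m/(v\rho)$, the solution is
\begin{equation}\label{eq:poisson}
x(T)=\ee^{-aT}\sum_{j\ge0}\pi_j\,DZ_i^j\ket{0,0},\qquad\pi_j=\ee^{-m}\frac{m^j}{j!}.
\end{equation}
Choose $M$ so large that $\sum_{j\ge M}\pi_j\le1/\kappa$. Those terms contribute at most $1$ to the norm of the sum.

Since $m_1\le m/2$ and $\rho\ge\ee^{-1/4}$, the Poisson tail bound gives $\rho^{-m_1}\sum_{j\le m_1}\pi_j\le\ee^{m/8}\ee^{-m/8}=1$. So the component of \eqref{eq:poisson} in lane $0$ has norm at most $3\ee^{-aT}=o(1)$. The component in lane $i$ has norm at least $\ee^{-aT}(\pi_m\rho^{-m_2}\sin\vartheta-1)$, and the remaining lane is empty.

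We have $\pi_m=\Theta(m^{-1/2})$ and $T=c_v(1+y)\log\kappa+\Or(1)$, where $c_v=1/(v\rho\log(1/\rho))\to1$ as $v\to\infty$. Choose
\[
\sin\vartheta=\frac{2\ee^{aT}\rho^{m_2}}{\pi_m}=\Theta\big(\kappa^{ac_v(1+y)-1}\sqrt{\log\kappa}\big).
\]
This is less than one for large $v$ and $\kappa$, because $a(1+y)<1$. Then $\|x(T)\|\ge1$, and the normalized solution is within $o(1)$ of lane $i$. Measuring the lane of the prepared state returns $i$ with probability at least $\frac23\cdot\frac{15}{16}-o(1)>0.6$. By \eqref{eq:lanes}, the algorithm makes
\[
\Omega\big(\alpha\kappa^{(1+y)(1-ac_v)}/\sqrt{\log\kappa}\big)
\]
queries. As $v\to\infty$ and $y\uparrow\min\{1,\mu/a\}$, the exponent tends to $\min\{2\mu,\mu/a\}$.
\end{proof}

\subsection{Fr\'echet derivatives of matrix functions}

Let $L_f(A,E)=\frac{\mathrm d}{\mathrm du}f(A+uE)|_{u=0}$. We assume that $\|E\|\le R$ and that $E$ is given by an $(\alpha,0)$-block-encoding. The number $Q$ now counts the queries to both oracles.

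\begin{theorem}\label{thm:frechet}
Theorem~\ref{thm:main} holds for block-encoding $L_f(A,E)$, with $\nu_*$ replaced by
\[
\nu_*'=\sup_{k\in\mathbb Z_{\ge0}}\Big[\omega\min\Big\{k+2,\ \frac{2+\eta}{1-\omega}\Big\}-kq\Big].
\]
\end{theorem}

\begin{proof}
\emph{Upper bound.} If $\omega=1$, only $q\ge1$ and $\nu_*'=2$ need to be considered. Discretize
\[
L_f(A,E)=\frac1{2\pi\ii}\oint f(\zeta)(\zeta I-A)^{-1}E(\zeta I-A)^{-1}\dd\zeta
\]
and implement the two resolvents one after the other. This gives $Q=\tO(\alpha\kappa)$ and $\beta=\Or(\kappa^2)$.

If $\omega<s<1$, we may again assume $q\le1$. Differentiating \eqref{eq:series} gives
\[
L_f(A,E)=\sum_{j\ge0}\Big[L_{F_j}(A,E)B^j+F_j(A)\sum_{i=0}^{j-1}B^iL_b(A,E)B^{j-1-i}\Big].
\]
The $j$-th term is $\Or((j+1)\kappa^2\rho^{(1-s)j})$. We can therefore stop at $\rho^j=\kappa^{-x}$ with $x=(2+\eta)/(1-s)+o(1)$. Apply Lemma~\ref{lem:stair} and \eqref{eq:exponent} to each of the two powers of $B$ in a summand. Their parameters satisfy $x'+x''\le x$, so the exponent of the normalization is at most
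\[
\max_{k',k''}\big[s\min\{k'+1,x'\}+s\min\{k''+1,x''\}-(k'+k'')q\big]\le\max_k\big[s\min\{k+2,x\}-kq\big].
\]
There are $\Or(\log^2\kappa)$ summands. Letting $s\downarrow\omega$ proves the upper bound.

\emph{Lower bound.} Choose $k$ and $x<\min\{k+2,(2+\eta)/(1-\omega)\}$ with $\nu+kq<\omega x$. We may take $x>1$, and $x>2$ if $k\ge1$. For small $\delta$, apply Proposition~\ref{prop:hard} with $p=k+1$, $x_0=1-\delta$ and $x_1=\dots=x_{k+1}=(x-1)/(k+1)$. Write
\[
A(u,t,\dots,t)=A(t)+uE(t).
\]
Cauchy's estimate in $u$ gives $\|E(t)\|\le R$ for $|t|\le1$. Differentiating part (c) of the proposition in $u$ gives $\bra nL_f(A(t),E(t))\ket1=ct^k$, with $|c|\ge\kappa^{\omega x-2\delta}$.

In $A(t)$ the first link is zero, and block $0$ alone contributes the exponent $1$ to part (b). If $k=0$, the matrix lies in $\cA(\kappa)$, and $|c|\le\beta+\epsilon$ gives the contradiction. If $k\ge1$, put $\tau=(x-2+\delta)/k$. The argument for \eqref{eq:inclass}, applied to blocks $1,\dots,k+1$, shows $A(t)\in\cA(\kappa)$ for $0\le t\le\kappa^{-\tau}$. Moreover
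\[
|c|\kappa^{-k\tau}/\epsilon\ge c_0^{-1}\kappa^{2+\eta-(1-\omega)x-3\delta}\longrightarrow\infty .
\]
Apply Lemma~\ref{lem:derivative} to both oracles. The finite difference in Section~\ref{sec:lower} gives $|c|=\Or(\beta(1+QR/\alpha)^k)$, which is impossible when $\nu+kq+(k+3)\delta<\omega x$.
\end{proof}

\subsection{Matrix polynomials}

Let $K=\{|z|\le r\}$ and $W=\{|z|\le R\}$ with $0<r<1<R$. Let $\cF$ consist of all polynomials bounded by one on the unit disc. In the annulus we have $h(z)=\log(R/|z|)/\log(R/r)$. The family is bounded on the unit disc and on no larger disc, so $\omega=\log R/\log(R/r)$. At constant error,
\begin{equation}\label{eq:poly}
\theta=\min\Big\{\frac{2\log R}{\log(R/r)},\ \frac{\log R}{\log(1/r)}\Big\},
\end{equation}
and the transition occurs at $R=1/r$.

Here \eqref{eq:poly} is also the optimal exponent for preparing $f(A)\ket\psi$ to constant error under the promise $\|f(A)\ket\psi\|\ge1$. The upper bound follows from Theorem~\ref{thm:main}(i), the choice \eqref{eq:theta}, and amplitude amplification.

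For the lower bound, use the matrices of Section~\ref{sec:ode} with $\rho=r/R$ and $y<\min\{1,\omega/(1-\omega)\}$. Put $A_i=RX_i$ and $f(z)=z^m$. Then
\[
f(A_i)\ket{0,0}=r^m\cos\vartheta\ket{m,0}+r^m\rho^{-m_2}\sin\vartheta\ket{m,i}.
\]
Since $r=\rho^{1-\omega}$, the second coefficient equals one for $\sin\vartheta=\Theta(\kappa^{(1-\omega)(1+y)-1})$. The first tends to zero, so the output reveals $i$. By \eqref{eq:lanes}, this takes $\Omega(\alpha\kappa^{\omega(1+y)})$ queries for all large $\kappa$. The exponent approaches $\theta$ as $y$ increases.

\subsection{Other applications}

Theorems~\ref{thm:main} and~\ref{thm:est} reduce the exponents for any other function to the computation of $\omega$. We give three examples.

\paragraph{Real spectra.} Let $K=[-1,1]$, and let $W$ be the closed Bernstein ellipse with parameter $r_2$. Suppose that the largest open Bernstein ellipse in which $f$ is holomorphic has parameter $r_1\in(1,r_2)$. Then $h(z)=1-\log|z+\sqrt{z^2-1}|/\log r_2$, and $\omega=1-\log r_1/\log r_2$.

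\paragraph{Riesz projectors and the sign function.} Let $K$ be the disjoint union of nonempty compact sets $K_+$ and $K_-$, and let $f$ take two different constant values on them. It extends to level $s$ exactly when no component of $\Omega_s$ meets both sets. Hence $\omega$ is the mountain pass value of $h$: the supremum, over paths in $W$ from $K_+$ to $K_-$, of the minimum of $h$ along the path.

\paragraph{An enclosed singularity.} Let $K$ be a circle around the origin and $f(z)=1/z$. Then $\omega=1$. The eigenvalues stay at a fixed distance from the pole, but no polynomial normalization is possible with a query exponent $q<1$. If any open arc is removed from the circle, then $\omega<1$, and $q=0$ becomes possible with a polynomial normalization.

\appendix

\section{Construction of the interpolation nodes}\label{app:nodes}

We prove Lemma~\ref{lem:nodes} by drawing the nodes at random from a small perturbation of the equilibrium measure. The perturbation ensures that every component of $K_0$ receives nodes, including components that lie in a hole of another.

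\paragraph{The measure.} Let $K_1,\dots,K_m$ be the components of $K_0$. For $i\ge1$, let $h_i$ be the harmonic measure of $K_i$ in $\DD$. Each of $h_0,\dots,h_m$ is continuous on $\overline\DD$, superharmonic in $\DD$, zero on the unit circle, and harmonic outside $K_i$. By the Riesz decomposition theorem~\cite{Ransford},
\[
h_i(z)=\int g(z,w)\dd\mathsf m_i(w)
\]
for a finite nonzero positive measure $\mathsf m_i$ on $K_i$. Put
\[
u=h_0+\frac\delta m\sum_{i=1}^mh_i,\qquad\mathsf m=V\Big(\mathsf m_0+\frac\delta m\sum_{i=1}^m\mathsf m_i\Big),
\]
where $V>0$ makes $\mathsf m$ a probability measure. Then
\begin{equation}\label{eq:potential}
\int g(z,w)\dd\mathsf m(w)=Vu(z),\qquad h_0\le u\le h_0+\delta\le1+\delta .
\end{equation}

Every point $z_0\in K_i$ lies on a continuum in $K_i$ whose diameter is bounded below. Beurling's projection theorem~\cite[Chapter~III]{GM} therefore gives $1-h_i(z)\le C|z-z_0|^{1/2}$. Apply Jensen's formula to the subharmonic function $1-h_i$, which vanishes at $z_0$. For small $r$,
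\[
\mathsf m_i(\{|w-z_0|\le r\})\log2\le\max_{|z-z_0|=2r}\big(1-h_i(z)\big)\le C'r^{1/2}.
\]
Hence every disc of radius $r$ has $\mathsf m$-measure $\Or(r^{1/2})$. In particular $\mathsf m$ has no atoms. Since $g(z,w)\le\log(2/|z-w|)$, we also have
\begin{equation}\label{eq:moment}
\sup_{z\in\overline\DD}\int\ee^{g(z,w)/4}\dd\mathsf m(w)<\infty .
\end{equation}

Draw $\lambda_1,\lambda_2,\dots$ independently from $\mathsf m$. Almost surely the nodes are distinct, each component receives infinitely many of them, and their empirical measures converge weakly to $\mathsf m$.

\paragraph{Properties (a) and (b).} We have $-\log|\Theta_n(z)|=\sum_{j\le n}g(z,\lambda_j)$. The truncated kernel $g_H=\min\{g,H\}$ is continuous on $\overline\DD\times K_0$. So
\[
\frac1n\sum_{j\le n}g_H(z,\lambda_j)\longrightarrow\int g_H(z,w)\dd\mathsf m(w)
\]
uniformly in $z$. By \eqref{eq:moment}, the right-hand side tends to $Vu(z)$ uniformly as $H\to\infty$. Since $g\ge g_H$ and $u\ge h_0$, this proves (a). On a compact set disjoint from $K_0$ we have $g=g_H$ for large $H$. Since $u\le h_0+\delta$, this proves (b).

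\paragraph{Property (c).} By \eqref{eq:potential}, \eqref{eq:moment} and Taylor's formula, for $0<\zeta\le1/8$ and all $z$,
\[
\int\ee^{\zeta g(z,w)}\dd\mathsf m(w)\le\exp\big(\zeta V(1+\delta)+C\zeta^2\big).
\]
Fix $n$, $I$ and $l$, and condition on $\lambda_l$. Markov's inequality gives
\[
\Pr\Big[\sum_{j\in I\setminus\{l\}}g(\lambda_l,\lambda_j)>V(|I|+2\delta n)\Big]\le\exp\big(-\zeta V\delta n+C\zeta^2n\big).
\]
For a small fixed $\zeta$, this decays exponentially in $n$. There are at most $n^3$ pairs $(I,l)$, so the Borel--Cantelli lemma shows that (c) holds almost surely. Any sequence outside the exceptional null sets proves the lemma. \qed

\end{document}
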